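\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{A Short Proof of the Column Replacement Theorem for Deterministic Compressive Sensing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The column replacement theorem of Mohades and Kahaei is revisited. It states that two linear codes containing the all-one codeword, with minimum distances $d$ and $d'$, combine into another such code with minimum distance $dd'$. First, a basis-free proof of a few lines is given. It consists of Forney's count for concatenated codes and one identity, which supplies both the all-one codeword and a codeword of small weight. Then, a code of length eight shows that $dd'$ is in general only a lower bound. The pattern codes for which it is always exact are characterized, and the short proof gives equality for all of them. Finally, the coherences $1/p$ and $1/(p-1)$ of the associated $p^2\times p^3$ and $p(p-1)\times p^3$ sensing matrices are read from a single formula.
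\end{abstract}

\section{Introduction}

In Compressive Sensing (CS), a vector $\mathbf{x}$ of length $n$ with few non-zero entries is recovered from $\mathbf{y}=\mathbf{\Phi}_{m\times n}\mathbf{x}$, where $m\ll n$. Recovery guarantees are commonly expressed through the Restricted Isometry Property (RIP).

\begin{defi}\cite{CT}
The matrix $\mathbf{\Phi}$ has the RIP of order $s$ with constant $\delta_s\in[0,1)$ if every $\mathbf{x}$ with at most $s$ non-zero entries obeys
\begin{equation}
(1-\delta_s)\|\mathbf{x}\|_2^2\le\|\mathbf{\Phi x}\|_2^2\le(1+\delta_s)\|\mathbf{x}\|_2^2 .
\end{equation}
\end{defi}

For a matrix with unit-norm columns $\boldsymbol{\phi}_i$, the best such constant is at most $(s-1)\mu_{\mathbf{\Phi}}$. Here $\mu_{\mathbf{\Phi}}$ is the coherence, which is limited by the Welch bound \cite{Welch}:
\begin{equation}\label{eq:welch}
\mu_{\mathbf{\Phi}}:=\max_{i\ne j}|\langle\boldsymbol{\phi}_i,\boldsymbol{\phi}_j\rangle|\ \ge\ \sqrt{\frac{n-m}{m(n-1)}} .
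\end{equation}

Codes are a standard source of low coherence matrices. In \cite{Amini} and \cite{Cher}, such matrices are obtained from codes of large minimum distance that are closed under adding the all-one vector. In \cite{MMT}, a tensor product of Reed--Solomon generator matrices gives size $q^2\times q^3$ and coherence $1/q$. In \cite{MK}, Mohades and Kahaei produce suitable codes by the column replacement operation of \cite{CHM}. Their Theorem~2 is the subject of this paper.

On codes, column replacement is Forney's concatenation \cite{Forney}. The simplest earlier argument known to us is therefore the classical count showing that a concatenated code has distance at least $dd'$; see, for instance, \cite{Rudra}. General upper bounds are discussed in \cite{PKLK}. In \cite{TR}, the distance of the image of a code over a subfield is bounded from above by multiplying a subfield codeword by a basis element, a result described there as well known.

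Our proof keeps Forney's count, which we neither claim nor shorten. Everything else in the theorem is reduced to one identity, namely the multiplication device of \cite{TR} with an arbitrary inner codeword in place of a basis element. We also show that the theorem, read literally as an equality, is false. It is proved here in full generality as a lower bound, and as an equality under the weakest possible hypothesis on the pattern code alone. That hypothesis holds in both applications made in \cite{MK}.

The proofs are in Section~\ref{sec:main}. Section~\ref{sec:comp} compares them with the earlier arguments, and Section~\ref{sec:concl} summarizes the results.

\section{Construction of Sensing Matrices by Column Replacement}\label{sec:main}

Throughout, $p$ is a prime, $\omega=e^{j2\pi/p}$, $\mathbf{1}$ is an all-one vector, and $\wt$ is the Hamming weight. An $[N,k,d]$ code is a linear code of length $N$, dimension $k$ and minimum non-zero weight $d$.

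The interest in the all-one codeword comes from the next theorem. It appears with the bound $p\varepsilon/2$ in \cite{Amini} and with $2\varepsilon$ in \cite{Cher}. We use only its construction; the bound is proved in Appendix~A for completeness.

\begin{theorem}\label{thm:embed}
Take an $[N,k,d]$ code over $\F_p$ that contains $\mathbf{1}$, with $k\ge2$. Choose one codeword $\mathbf{c}$ from each coset of $\F_p\mathbf{1}$, and let $\mathbf{\Phi}_{N\times p^{k-1}}$ have the columns $N^{-1/2}(\omega^{c_i})_{i=1}^N$. Then $\mu_{\mathbf{\Phi}}\le\varepsilon:=p-1-pd/N$.
\end{theorem}

\begin{defi}\cite{CHM}
Let the columns $\mathbf{a}(t)$ of a primary matrix $\mathbf{A}$ be labelled by symbols $t$. For a vector $\mathbf{u}$ of $N'$ symbols, stack the corresponding columns to form
\begin{equation}
\B(\mathbf{u})=\big(\mathbf{a}(u_1),\dots,\mathbf{a}(u_{N'})\big).
\end{equation}
The column replacement $\B(\mathbf{P})$ of $\mathbf{A}$ in a pattern matrix $\mathbf{P}$ is obtained by applying $\B$ to every column of $\mathbf{P}$.
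\end{defi}

\subsection{Generating Codes and Finding Their Minimum Distance}

Let the columns of $\mathbf{A}$ be the words of an $[N,k,d]$ code $\mathcal{C}$ over $\F_p$, the primary code. Let those of $\mathbf{P}$ be the words of an $[N',k',d']$ code $\mathcal{C}'$ over $\F_{p^k}$, the pattern code. The labelling $\mathbf{a}:\F_{p^k}\to\mathcal{C}$ is any $\F_p$-linear bijection. This is the convention of \cite[Eq.~(6)]{MK}, without the normalization $\mathbf{a}(1)=\mathbf{1}$ imposed later there. The minimum distance stated in \cite[Theorem~2]{MK} is
\begin{equation}\label{eq:stated}
NN'-\big((N'-d')N+d'(N-d)\big)=dd' .
\end{equation}

Write $d'_0$ for the minimum non-zero weight of the subfield subcode $\mathcal{C}'_0=\mathcal{C}'\cap\F_p^{N'}$. When $\mathbf{1}\in\mathcal{C}'$, this subcode is non-zero and $d'\le d'_0\le N'$.

\begin{theorem}\label{thm:main}
Suppose that $\mathcal{C}$ and $\mathcal{C}'$ contain $\mathbf{1}$. Then the columns of $\B(\mathbf{P})$ form an $[NN',kk',D]$ code over $\F_p$ that contains $\mathbf{1}$, and
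\begin{equation}
dd'\le D\le dd'_0 .
\end{equation}
In particular, $D=dd'$ if some minimum weight word of $\mathcal{C}'$ has all its entries in $\F_p$.
\end{theorem}

\begin{proof}
The map $\B$ is $\F_p$-linear and injective, because $\mathbf{a}$ is. It turns each non-zero entry into a block of weight at least $d$. So $\B(\mathcal{C}')$ is linear of dimension $kk'$, and $D\ge dd'$. For $\mathbf{c}=\mathbf{a}(t)\in\mathcal{C}$ and $\mathbf{v}\in\mathcal{C}'_0$,
\begin{equation}\label{eq:key}
(v_1\mathbf{c},\dots,v_{N'}\mathbf{c})=\B(t\mathbf{v})\in\B(\mathcal{C}').
\end{equation}
Taking $\mathbf{c}$ and $\mathbf{v}$ all-one gives the all-one codeword. Taking them of minimum non-zero weight gives a codeword of weight $dd'_0$.
\end{proof}

The argument in \cite{MK} describes a worst case for two columns but does not show that it occurs. The next example shows that it need not, so \eqref{eq:stated} cannot be proved as an unconditional equality.

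\begin{example}\label{ex:counter}
Let $\mathcal{C}=\F_2^2$ and $\mathcal{C}'=\{(\kappa_1x+\kappa_0)_{x\in\F_4}:\kappa_0,\kappa_1\in\F_4\}$. These are $[2,2,1]$ and $[4,2,3]$ codes containing $\mathbf{1}$, so \eqref{eq:stated} equals $3$. A pattern word with $\kappa_1\ne0$ lists each element of $\F_4$ once. Its image lists each word of $\F_2^2$ once and has weight $0+1+1+2=4$. The image of a non-zero constant word has weight $4$ or $8$. Hence $D=4$ for every linear labelling. The resulting code is the familiar $[8,4,4]$ extended Hamming code.
\end{example}

In fact, the hypothesis $d'_0=d'$ cannot be replaced by any weaker condition on the pattern code.

\begin{theorem}\label{thm:sharp}
For every pattern code $\mathcal{C}'$ containing $\mathbf{1}$, there is a primary code containing $\mathbf{1}$ such that $D=dd'_0$ under every linear labelling. Consequently, $D=dd'$ holds for all primary codes containing $\mathbf{1}$ if and only if $d'_0=d'$.
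\end{theorem}

\begin{proof}
Let $\mathcal{C}$ encode $(x_1,\dots,x_k)\in\F_p^k$ by writing $x_1$ once and every other $x_i$ exactly $N'$ times. It contains $\mathbf{1}$ and $\mathbf{e}=(1,0,\dots,0)$, so $d=1$. Write $\mathbf{e}=\mathbf{a}(t)$, and take a non-zero $\mathbf{u}\in\mathcal{C}'$.

If some $u_i\notin\F_pt$, then $\mathbf{a}(u_i)$ is not a multiple of $\mathbf{e}$, and this block alone has weight at least $N'\ge d'_0$. Otherwise $\mathbf{v}=t^{-1}\mathbf{u}\in\mathcal{C}'_0$, and \eqref{eq:key} gives $\wt\B(\mathbf{u})=\wt\mathbf{v}\ge d'_0$. Thus $D\ge dd'_0$, and both claims follow from Theorem~\ref{thm:main}.
\end{proof}

The same effect is noted in \cite{GHRS} for the subfield metric: when symbols outside the subfield are given a large cost, the distance becomes that of the subfield subcode.

\subsection{Case Study}

Examples~1 and~2 of \cite{MK} are the cases $r=p$ and $r=p-1$ of the following one.

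\begin{example}\label{ex:matrices}
Let $r\in\{p,p-1\}$ with $r\ge2$, let $S=\{0,\dots,r-1\}\subseteq\F_p$, and fix $\alpha\in\F_{p^2}\setminus\F_p$. For $\gamma_0,\gamma_1\in\F_p$, put
\[
\mathbf{a}(\gamma_1\alpha+\gamma_0)=(\gamma_1y+\gamma_0)_{y\in\F_p},
\]
and let $\mathcal{C}'=\{(\kappa_1x+\kappa_0)_{x\in S}:\kappa_0,\kappa_1\in\F_{p^2}\}$. Then $D=(p-1)(r-1)$, and the construction of Theorem~\ref{thm:embed} turns $\B(\mathcal{C}')$ into a $pr\times p^3$ matrix of coherence exactly $1/r$.
\end{example}

\begin{proof}
A non-zero affine function has at most one root, and the identity function has one. So $d=p-1$ and $d'=d'_0=r-1$, and Theorem~\ref{thm:main} gives $D$.

Write $\kappa_1x+\kappa_0=\ell(x)\alpha+\nu x+\sigma$, where $\ell$ is an affine function over $\F_p$ and $\nu,\sigma\in\F_p$. The image of this word has the entry $\ell(x)y+\nu x+\sigma$ at position $(x,y)$. The choice of coset representative only multiplies a column by a phase, so take $\sigma=0$. Block $x$ of the column $\boldsymbol{\phi}_{\ell,\nu}$ is then $r^{-1/2}\omega^{\nu x}\mathbf{f}_{\ell(x)}$, where the Fourier vectors $\mathbf{f}_s=p^{-1/2}(\omega^{sy})_{y\in\F_p}$ are orthonormal. Therefore,
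\begin{equation}\label{eq:gram}
\langle\boldsymbol{\phi}_{\ell,\nu},\boldsymbol{\phi}_{\ell',\nu'}\rangle
=\frac1r\sum_{x\in S:\ \ell(x)=\ell'(x)}\omega^{(\nu-\nu')x}.
\end{equation}
If $\ell\ne\ell'$, the sum has at most one term. If $\ell=\ell'$ and $\nu\ne\nu'$, it is a vanishing sum over $\F_p$ with at most one term removed. In both cases its modulus is at most $1$, and it equals $1$ for $\ell(x)=x$, $\ell'=0$.
\end{proof}

For both sizes, the right side of \eqref{eq:welch} is $(1+o(1))/p$, so the matrices are asymptotically optimal. The idea behind \eqref{eq:gram} is that of Wocjan and Beth \cite{WB}, who place Fourier vectors on the lines of a net. For $r=p$, a blockwise Fourier transform turns the columns into $p$ of their mutually unbiased bases.

\subsection{Matrix Resizing}

The resizing bound \cite[Theorem~4]{MK} is the same blockwise count, with inner products in place of weights. We include its original argument in condensed form.

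\begin{theorem}\label{thm:resize}
Let $\mathbf{A}$ have unit-norm columns, and let any two distinct columns of $\mathbf{P}_{N'\times L}$ agree in at most $d_{\mathbf{P}}$ positions. Then $\B(\mathbf{P})/\sqrt{N'}$ has unit-norm columns and coherence at most $\big(d_{\mathbf{P}}+(N'-d_{\mathbf{P}})\mu_{\mathbf{A}}\big)/N'$.
\end{theorem}

\begin{proof}
We have $\langle\B(\mathbf{u}),\B(\mathbf{v})\rangle=\sum_i\langle\mathbf{a}(u_i),\mathbf{a}(v_i)\rangle$, which is $N'$ for $\mathbf{u}=\mathbf{v}$. If the columns agree in $h\le d_{\mathbf{P}}$ positions, its modulus is at most $h+(N'-h)\mu_{\mathbf{A}}$. This is non-decreasing in $h$, since $\mu_{\mathbf{A}}\le1$.
\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:comp}

First, consider the proof in \cite{MK}. It expands field elements and codewords in bases, checks linearity in coordinates, and chooses a special generator matrix to obtain the all-one codeword. This takes its equations (6)--(16), and attainment of the distance is left unproved. The proof of Theorem~\ref{thm:main} has one displayed identity and uses no basis, normalization or quoted result. Likewise, \eqref{eq:gram} replaces the double character sums and both appendices of \cite{MK}.

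Second, consider the textbook route. Forney's count gives $D\ge dd'$ but neither the all-one codeword nor the exact distance. The usual way to get the latter is to assume that $\mathcal{C}'$ has a generator matrix over $\F_p$, identify the concatenation with a product code, and apply the distance theorem for product codes \cite[Ch.~18]{MS}. Identity \eqref{eq:key} removes that identification, needs only one minimum weight word over $\F_p$, and gives the all-one codeword in the same step. Our simplification over the textbook route lies in these steps only. For the bare inequality $D\ge dd'$, the two proofs coincide.

\section{Conclusion}\label{sec:concl}

The column replacement theorem was derived from Forney's count and the identity \eqref{eq:key}. Its distance formula was shown to be a lower bound in general, and to be exact for all primary codes precisely when the pattern code has a minimum weight word over the prime field. The distances and coherences of the two constructions in \cite{MK} were confirmed by one short calculation.

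\section*{APPENDIX A}

We prove Theorem~\ref{thm:embed}. Let $\mathbf{w}$ be the difference of two distinct chosen codewords, and let $n_s$ count its entries equal to $s\in\F_p$. As in \cite{Amini,Cher}, $\mathbf{w}-s\mathbf{1}$ is a non-zero codeword, so $n_s\le N-d$. Since $\sum_s\omega^s=0$ and $\sum_sn_s=N$, the inner product of the two columns has modulus
\begin{equation}\tag{A-1}
\frac1N\Big|\sum_sn_s\omega^s\Big|=\frac1N\Big|\sum_s(N-d-n_s)\omega^s\Big|\le\frac{p(N-d)-N}{N}=\varepsilon .
\end{equation}

\begin{thebibliography}{99}

\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp.~4203--4215, 2005.

\bibitem{Welch} L.~R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~3, pp.~397--399, 1974.

\bibitem{Amini} A.~Amini, V.~Montazerhodjat, and F.~Marvasti, ``Matrices with small coherence using $p$-ary block codes,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~1, pp.~172--181, 2012.

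\bibitem{Cher} M.~Cheraghchi, ``Coding-theoretic methods for sparse recovery,'' arXiv:1110.0279, 2011.

\bibitem{MMT} M.~M. Mohades, A.~Mohades, and A.~Tadaion, ``A Reed-Solomon code based measurement matrix with small coherence,'' \emph{IEEE Signal Process. Lett.}, vol.~21, no.~7, pp.~839--843, 2014.

\bibitem{MK} M.~M. Mohades and M.~H. Kahaei, ``A general approach for construction of deterministic compressive sensing matrices,'' arXiv:1802.01358, 2018.

\bibitem{CHM} C.~J. Colbourn, D.~Horsley, and C.~McLean, ``Compressive sensing matrices and hash families,'' \emph{IEEE Trans. Commun.}, vol.~59, no.~7, pp.~1840--1845, 2011.

\bibitem{Forney} G.~D. Forney, Jr., \emph{Concatenated Codes}, MIT Press, 1966.

\bibitem{Rudra} A.~Rudra, ``Lecture 24: Code concatenation,'' notes for \emph{Error Correcting Codes: Combinatorics, Algorithms and Applications}, University at Buffalo, 2007.

\bibitem{PKLK} N.~Prakash, G.~M. Kamath, V.~Lalitha, and P.~V. Kumar, ``Optimal linear codes with a local-error-correction property,'' arXiv:1202.2414, 2012.

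\bibitem{TR} A.~Thangaraj and S.~J. Raj, ``Reed-Solomon subcodes with nontrivial traces: Distance properties and soft-decision decoding,'' arXiv:0810.0567, 2008.

\bibitem{GHRS} C.~Galindo, F.~Hernando, D.~Ruano, and R.~San-Jos\'e, ``Asymmetric quantum codes in the subfield metric,'' arXiv:2611.37843, 2026.

\bibitem{WB} P.~Wocjan and T.~Beth, ``New construction of mutually unbiased bases in square dimensions,'' arXiv:quant-ph/0407081, 2004.

\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}, North-Holland, 1977.

\end{thebibliography}

\end{document}
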